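\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\SL}{\mathcal{SL}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\f}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\APP}{\mathrm{APPROX}}
\newcommand{\Com}{\mathrm{Com}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Price of Precision in Tractable Approximations of Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Can a tractable agent keep belief and plausibility close on all sentences, whatever the size of its language? We require only that the agent believe its evidence, which consists of sentences with boundedly many variables, and that it be $k$-coherent: bets on $k$ sentences must not yield a sure loss visible to 0-depth inference. Unless $\mathsf{P}=\mathsf{NP}$, the least worst-case gap between belief and plausibility attainable in polynomial time is $1-(2+o(1))/k$. It thus tends to total ignorance as $k$ grows. If the evidence is promised to be consistent, the gap is still $1-O(k^{-1/2})$, assuming perfectly binding commitments with subexponential security. We also show, unconditionally, that a $k$-coherent function with gap $w$ exceeds some classical probability by at most $w+O(k^{-1/2})$ on all sentences with at most $k/2$ variables. The coefficient of $w$ is optimal. Our lower bounds use sentences whose length is exponential in the number of variables.
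\end{abstract}

\maketitle

\section{Introduction and motivation}

Savage asked whether personal probability can make room for the cost of thinking, and suspected that it cannot \cite{Savage}. Hacking replied that the axioms should bind an agent only with respect to the logical relations it has recognised \cite{Hacking}. Depth-bounded Boolean logics \cite{DFG} give this reply a precise meaning \cite{DFH}. Their lowest level $\vdash_0$ contains the inferences which need no reasoning by cases, and level $\vdash_k$ allows $k$ nested case distinctions.

On this basis Baldi and Hosni \cite{BH} construct a hierarchy of Belief functions $B_k$ and Plausibility functions $Pl_k$. They show that every probability function is the limit of such a hierarchy. They also show that, for fixed $k$ and under restrictions on the case distinctions, satisfiability and inference take polynomial time. One of their motivations is that deeper reasoning should bring an agent closer to additivity, and so narrow the intervals $[B_k(\f),Pl_k(\f)]$.

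Those two results concern different depths. Tractability holds for fixed $k$, whereas the approximation of a probability on $n$ variables becomes exact at depth $n$. If it branches on the variables in a fixed order, then at every smaller depth the last variable has belief $0$ and plausibility $1$. This leaves open the question on which the programme turns.

\begin{quote}
Is there any tractable model, rational up to depth $k$, whose intervals are narrow on all sentences, independently of the size of the language?
\end{quote}

A bounded agent has a freedom which might seem to help: it may hold inconsistent beliefs, provided that the inconsistency is out of sight.

\begin{example}\label{ex:tables}
The guests at a dinner sit at two tables. An agent is told, of certain pairs of guests, that they sit apart. If the graph of these pairs has no short cycles, any handful of reports is consistent. Yet it may be that no seating agrees with more than nine tenths of them. An agent who believes every report, and suspends judgment on everything else, cannot be led to a sure loss by a few bets. Could it stay safe while holding fairly sharp opinions on all other sentences about the dinner?
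\end{example}

We show that it could not, and that the answer to the question above is negative unless $\mathsf P=\mathsf{NP}$. Indeed the best tractable guarantee gets \emph{worse} as the depth increases, and we determine the rate.

This does not follow from the hardness of probabilistic satisfiability \cite{GKP}, which concerns classical coherence. Nor does it follow from the familiar remark that closure under trivial inferences yields logical omniscience by chaining (see \cite{Bjerring}). Once some imprecision is allowed, the error accumulates along a chain \cite[Theorem 9]{Drag}, and long proofs transmit nothing. In fact there are nearly additive agents in our framework who are nearly certain of a contradiction (Example \ref{ex:omni}).

Tractable relaxations of coherence are studied in \cite{BFZ}, and the safety of a finite assessment against small books in \cite{Drag}. Logical induction \cite{LI} gives guarantees in the limit of time, and \cite{SSK} proposes to meet Savage's challenge by tolerating a rate of incoherence. To our knowledge none of these works bounds the precision which a tractable agent can achieve on all sentences.

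Mathematically, the closest result is the theorem of Kalton and Roberts \cite{KR} that a nearly additive function on an algebra of sets is near a signed measure; see \cite{FFT,HK} for improved constants. We owe to them the idea of passing from local to global additivity by means of expander graphs. Their theorem presupposes that equivalent sentences are identified, which a bounded agent cannot do, and it is informative only for small errors. We deal with the first obstacle by a normal form on which 0-depth refutation is complete. We deal with the second by betting on the orientation of the edges of a graph.

\subsection{Plan of the paper and summary of contributions}

Section \ref{sec:logic} defines $k$-coherence and the width of a function, and constructs the normal form. Section \ref{sec:recover} proves Theorem \ref{thm:recover}: on sentences with at most $k/2$ variables, a $k$-coherent function exceeds some classical probability by at most its width plus $O(k^{-1/2})$.

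Section \ref{sec:complex} turns to complexity, for evidence with boundedly many variables per sentence. Our main result, Theorem \ref{thm:main}, shows that the optimal tractable width is $1-(2+o(1))/k$ unless $\mathsf P=\mathsf{NP}$. Theorem \ref{thm:consistent} treats agents who only ever receive consistent evidence. For suitably large parameters it excludes any fixed width below $1/2$ if $\mathsf P\neq\mathsf{NP}$, and any fixed width below $1$ under a cryptographic assumption. Theorem \ref{thm:point} treats point-valued beliefs. Unless $\mathsf P=\mathsf{NP}$, the least rate of incoherence which is tractable for all values of the parameters is exactly $1/3$. Moreover, it is $\mathsf{NP}$-hard to decide whether given evidence is compatible with the depth-1 probability axioms up to a small constant error. Section \ref{sec:conclusion} discusses the scope of these results.

\section{Bounded logics and bounded coherence}\label{sec:logic}

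Let $\lang=\{p_1,\dots,p_n\}$ be a finite language, and let $\SL$ be the set of sentences built from it by $\neg,\wedge,\vee$. The symbol $\bot$ serves only to mark a contradiction in a derivation. Valuations $v\colon\SL\to\{0,1\}$ are classical, and a \emph{probability function} is a convex combination of valuations.

Following \cite{DFG,BH}, we write $\Delta\vdash_0\f$ if $\f$ can be reached from $\Delta$ by finitely many applications of the rules below, together with their variants in which the two arguments of $\wedge$ or $\vee$ are exchanged.
\[
\begin{array}{lll}
\f,\psi\ /\ \f\wedge\psi & \f\wedge\psi\ /\ \f & \f\ /\ \neg\neg\f\\
\neg\f\ /\ \neg(\f\wedge\psi) & \neg(\f\wedge\psi),\f\ /\ \neg\psi \qquad & \neg\neg\f\ /\ \f\\
\f\ /\ \f\vee\psi & \f\vee\psi,\neg\f\ /\ \psi & \f,\neg\f\ /\ \bot\\
\neg\f,\neg\psi\ /\ \neg(\f\vee\psi)\qquad & \neg(\f\vee\psi)\ /\ \neg\f & \bot\ /\ \f
\end{array}
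\]
The rules are classically sound. An induction on $\f$ gives:
\begin{itemize}
\item[(D)] The literals on the variables of $\f$ which are true under $v$ derive $\f$ at depth 0 if $v(\f)=1$, and derive $\neg\f$ if $v(\f)=0$.
\end{itemize}

A list $\theta_1,\dots,\theta_k$ of sentences determines a tree of depth $k$ which branches on $\theta_j$ at level $j$. Each of its $2^k$ \emph{leaves} chooses, for each $j$, either $\theta_j$ or $\neg\theta_j$. In the first case the leaf \emph{affirms} $\theta_j$. A leaf is \emph{open} if the sentences it chooses do not derive $\bot$ at depth 0, and \emph{closed} otherwise.

\begin{definition}\label{def:coh}
A function $B\colon\SL\to[0,1]$ is \emph{$k$-coherent} if, for every list of at most $k$ sentences, there is a probability distribution $m$ on its open leaves such that
\[
B(\theta)\le m(\{\text{leaves which affirm }\theta\})\qquad\text{for each $\theta$ in the list.}
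\]
We put $Pl(\f)=1-B(\neg\f)$. The \emph{width} of $B$ is
\[
w(B)=\sup_{\f\in\SL}\,\bigl(Pl(\f)-B(\f)\bigr).
\]
We say that $B$ \emph{accepts} $\Gamma\subseteq\SL$ if $B(\gamma)=1$ for all $\gamma\in\Gamma$.
\end{definition}

The right-hand side of the inequality is the belief which \cite{BH} attaches to $\theta$, given the tree and the mass $m$. By the minimax theorem, $k$-coherence says that no purchase of bets on $k$ sentences, at the prices $B$, loses money at every open leaf. It is thus a bounded form of avoiding sure loss \cite{Walley}; for bounds on the number of bets in classical logic see also \cite{PV}.

The requirement is deliberately weak. Open leaves may be classically inconsistent. The masses for different lists need not agree. The function $B$ need not be monotone or respect logical equivalence. Any function dominated by a probability function is $k$-coherent for all $k$, and this includes the functions of \cite[Section 3]{BH}, which put mass only on consistent leaves. Our lower bounds apply a fortiori to every more demanding notion of bounded rationality.

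Open leaves are in general too many for semantic arguments to apply. The next proposition removes this difficulty. It uses decision lists \cite{Rivest}, and is related to the compilation of a single theory into a form complete for unit refutation \cite{delVal}. Here we need completeness for all combinations of separately compiled sentences and their negations.

\begin{proposition}\label{prop:nf}
To every set $X$ of valuations of $\lang$ one can assign a sentence $[X]$, of length $2^{O(n\log 2n)}$, whose models are exactly $X$, so that the following holds. If $\Delta$ consists of literals and of sentences of the forms $[X]$ and $\neg[X]$, and $\Delta$ is classically inconsistent, then $\Delta\vdash_0\bot$.
\end{proposition}

\begin{proof}
Enumerate as $\rho_1,\dots,\rho_N$ all nonempty sequences of literals on distinct variables, with longer sequences first. For $\rho_i=(l_1,\dots,l_j)$ let
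\[
\alpha_i=(\cdots(l_1\wedge l_2)\wedge\cdots)\wedge l_j,
\]
and fix a valuation $v_i$ satisfying $\alpha_i$. Define $\lambda^X_{N+1}=p_1$ and
\[
\lambda^X_i=\begin{cases}\alpha_i\vee\lambda^X_{i+1}&\text{if }v_i\in X,\\ \neg\alpha_i\wedge\lambda^X_{i+1}&\text{if }v_i\notin X.\end{cases}
\]
Put $[X]=\lambda_1^X$. The bound on its length follows from $N\le(2n)^{n+1}$. Under any valuation $v$, the first true $\alpha_i$ mentions all the variables, so that $v_i=v$. Hence $v$ satisfies $[X]$ if and only if $v\in X$.

Let $\Delta$ be inconsistent. We show by induction on $i\le N+1$ that $\Delta$ derives at depth 0:
\begin{enumerate}[(i)]
\item $\neg\alpha_h$ for every $h<i$;
\item $\lambda^X_i$ for each member $[X]$ of $\Delta$, and $\neg\lambda^X_i$ for each member $\neg[X]$.
\end{enumerate}
This is trivial for $i=1$. Assume it for some $i\le N$. We first derive $\neg\alpha_i$, using the fact that $v_i$ falsifies a member of $\Delta$.

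If that member is $[X]$, then $v_i\notin X$, and (ii) gives $\neg\alpha_i\wedge\lambda^X_{i+1}$. If it is $\neg[X]$, then $v_i\in X$, and (ii) gives $\neg(\alpha_i\vee\lambda^X_{i+1})$. In both cases $\neg\alpha_i$ follows. If it is a literal $l$, then $l$ does not occur in $\rho_i$. Should the opposite literal occur in $\rho_i$, the introduction rules give $\neg\alpha_i$. Otherwise $\rho_i$ followed by $l$ is a longer sequence, so (i) gives $\neg(\alpha_i\wedge l)$. Together with $l$, this yields $\neg\alpha_i$.

Now, in the presence of $\neg\alpha_i$, the elimination rules give $\lambda^X_{i+1}$ from $\lambda^X_i$, and $\neg\lambda^X_{i+1}$ from $\neg\lambda^X_i$, whichever form $\lambda_i^X$ has. This completes the induction. Finally, (i) applied to the sequences $(p_1)$ and $(\neg p_1)$ gives $\neg p_1$ and $\neg\neg p_1$, hence $\bot$.
\end{proof}

We call the sentences $[X]$ and $\neg[X]$ \emph{normal}.

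\begin{lemma}\label{lem:transfer}
Consider a list consisting of arbitrary sentences $\f_1,\dots,\f_t$, of variables including all those which occur in $\f_1,\dots,\f_t$, and of normal sentences. Every open leaf of this list is classically consistent. Hence, if the list has at most $k$ members and $B$ is $k$-coherent, some probability function $P$ satisfies $B\le P$ on the list.
\end{lemma}

\begin{proof}
After removal of a double negation where necessary, the choices of an open leaf on the variables and the normal sentences form a set $\Delta$ as in Proposition \ref{prop:nf}, with $\Delta\nvdash_0\bot$. So $\Delta$ has a model $v$. If the leaf disagreed with $v$ on some $\f_i$, it would be closed by (D). Thus $v$ is a model of the leaf. To obtain $P$, move the mass of each open leaf to one of its models.
\end{proof}

Note that a normal sentence occupies one place in the list, although it mentions every variable of the language.

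\section{Recovering probability functions}\label{sec:recover}

An agent of small width must commit itself to a sentence or to its negation, whatever the sentence. We exploit this as follows. Take a finite graph $(V,E)$ and, for each valuation $v$, an orientation $O_v$ of its edges. For an edge $e$ with endpoints $u,u'$, listed in some fixed order, let $X_e$ be the set of $v$ such that $O_v$ directs $e$ towards $u$. Put
\[
\theta_{e,u}=[X_e],\qquad \theta_{e,u'}=\neg[X_e].
\]
For every valuation $v$ and vertex $u$,
\begin{equation}\label{eq:indeg}
\sum_{e\ni u}v(\theta_{e,u})=\text{the in-degree of $u$ in $O_v$}.
\end{equation}
On the other hand, each edge carries a sentence and its negation, so every $B\colon\SL\to[0,1]$ satisfies
\begin{equation}\label{eq:price}
\sum_{u\in V}\sum_{e\ni u}B(\theta_{e,u})\ge(1-w(B))\,|E|.
\end{equation}
Thus \eqref{eq:price} bounds from below what the agent pays at an average vertex, while the orientations control what it can win there.

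\begin{theorem}\label{thm:recover}
Let $r\ge1$ and $k\ge r+5$. Let $B$ be a $k$-coherent function on any finite language, and put
\[
\varepsilon=w(B)+\frac{3}{\sqrt{k-r-1}}.
\]
There is a probability function $P$ such that
\[
B(\f)-\varepsilon\le P(\f)\le Pl(\f)+\varepsilon
\]
for every sentence $\f$ containing at most $r$ distinct variables.
\end{theorem}

We use two known facts. First, given nonnegative integers $c(u)$, a graph has an orientation with in-degrees at most $c(u)$ if every set $U$ of vertices spans at most $\sum_{u\in U}c(u)$ edges \cite{Hakimi}. Second, for each $d\ge3$ there are arbitrarily large $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$ \cite{MSS}. Splitting the indicator vector of $U$ into its constant and orthogonal parts, one sees that in such a graph the number $e(U)$ of edges spanned by $U$ satisfies
\begin{equation}\label{eq:mix}
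e(U)\le\frac{d\,|U|^2}{2|V|}+\sqrt d\,|U|.
\end{equation}

\begin{proof}
Let $d=k-r-1\ge4$, and take a $d$-regular graph satisfying \eqref{eq:mix}. Label its vertices arbitrarily by sentences $\f_u$ with at most $r$ variables. Put
\[
V_v=\{u: v(\f_u)=1\},\qquad \tau=\max_v|V_v|/|V|.
\]
We claim that
\begin{equation}\label{eq:claim}
\frac1{|V|}\sum_{u\in V}B(\f_u)\le\tau+\varepsilon.
\end{equation}

Fix $v$. Every $U\subseteq V$ has $|U|\le\tau|V|+|U\setminus V_v|$. Multiplying by $|U|/|V|\le 1$ gives
\[
\frac{|U|^2}{|V|}\le\tau|U|+|U\setminus V_v|=\sum_{u\in U}\bigl(1+\tau-v(\f_u)\bigr).
\]
By \eqref{eq:mix}, there is therefore an orientation $O_v$ in which each $u$ has in-degree at most
\[
\Bigl\lceil\tfrac d2\bigl(1+\tau-v(\f_u)\bigr)+\sqrt d\,\Bigr\rceil.
\]
Form the sentences $\theta_{e,u}$ from these orientations. By \eqref{eq:indeg} and $2/d\le1/\sqrt d$, for all $v$ and $u$,
\[
v(\f_u)+\frac2d\sum_{e\ni u}v(\theta_{e,u})\le1+\tau+\frac3{\sqrt d}.
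\]
The same inequality then holds with any probability function in place of $v$. The list made of $\f_u$, its variables and the $\theta_{e,u}$ has at most $1+r+d=k$ members. By Lemma \ref{lem:transfer}, the inequality also holds with $B$ in place of $v$. Average over $u$ and use \eqref{eq:price} with $|E|=d|V|/2$. We obtain
\[
\frac1{|V|}\sum_uB(\f_u)+1-w(B)\le1+\tau+\frac3{\sqrt d},
\]
which is \eqref{eq:claim}.

Now let $\Phi$ be a finite set of sentences with at most $r$ variables each, and let $q$ be a probability distribution on $\Phi$. On larger and larger graphs, choose labels whose frequencies tend to $q$. Then \eqref{eq:claim} gives
\[
\max_v\sum_{\f\in\Phi}q(\f)\bigl(v(\f)-B(\f)\bigr)\ge-\varepsilon.
\]
By the minimax theorem, some probability function satisfies $P\ge B-\varepsilon$ on $\Phi$. The probability functions on $\lang$ form a compact set, so one $P$ works for all $\Phi$. The upper bound follows by applying the lower bound to $\neg\f$.
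\end{proof}

The next two examples show that the coefficient of $w(B)$ cannot be lowered, and that the restriction on $\f$ cannot be dropped.

\begin{example}[The two tables again]\label{ex:sharp}
There are $6$-regular graphs of arbitrarily large girth whose least eigenvalue is at least $-2\sqrt5$ \cite{LPS}. Any cut of such a graph contains at most a fraction $\frac12+\frac{\sqrt5}6<0.9$ of its edges. Given $k$ and $t$, take one of girth greater than $kt$. Introduce a variable for each vertex and, for each edge, a sentence saying that its two variables differ. Let $\Gamma$ consist of all conjunctions of $t$ such sentences, with repetitions allowed. Each has at most $2t$ variables, and each valuation satisfies at most a fraction $0.9^t$ of $\Gamma$.

Fix a valuation $v_0$ and $\eta\in[0,1]$, and let $B=(1-\eta)v_0+\eta\mathbf 1_\Gamma$. Then $w(B)\le\eta$. The members of $\Gamma$ in a list of length $k$ involve only a forest, so they have a common model $v_1$. As $(1-\eta)v_0+\eta v_1$ dominates $B$ on the list, $B$ is $k$-coherent. Yet for every $P$, some $\gamma\in\Gamma$ has $B(\gamma)-P(\gamma)\ge\eta-0.9^t$. Here $t$ and then $k$ may be taken as large as we like.
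\end{example}

\begin{example}[Precision without logical omniscience]\label{ex:omni}
Let $n>2^{k+1}$ and $\delta=2^{k+1}/n$. Draw a valuation $v$ and an index $i\le n$ uniformly and independently. Evaluate sentences by the truth tables starting from $v$, except that $p_i\vee\neg p_i$ receives the value $0$ wherever it occurs. Let $F(\f)$ be the probability that $\f$ receives the value $1$. Then $F(\f)+F(\neg\f)=1$, and the contradiction $\chi=\neg\bigwedge_{j\le n}(p_j\vee\neg p_j)$ has $F(\chi)=1$.

A given closed leaf comes out true with probability at most $2/n$. To see this, fix a refutation of it, and call $p_j,\neg p_j,\neg\neg p_j$ the $j$-lines. Rank the indices $j$ which have a $j$-line in the refutation by the position of the first such line. Suppose the leaf comes out true. The first false line then comes from introducing $p_i\vee\neg p_i$ or from eliminating its negation, so an $i$-line occurs at or before it. If $i$ has rank $h$, the first lines of the $h-1$ earlier indices are true, and this prescribes $h-1$ values of $v$. The probability is thus at most $\sum_{h\ge1}2^{1-h}/n=2/n$.

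So, for any list of at most $k$ sentences, the leaf which comes out true is closed with probability at most $\delta$. Moving that mass to an open leaf shows that $B=\max(F-\delta,0)$ is $k$-coherent. It has width at most $2\delta$, and $B(\chi)=1-\delta$.
\end{example}

\section{When narrow approximations are tractable}\label{sec:complex}

Fix $k$, $\eta$ and $r$. We consider the following task.

\medskip
\noindent $\APP(k,\eta,r)$ Problem.

\noindent\textbf{INPUT}: A nonempty finite set $\Gamma$ of sentences, each with at most $r$ variables.

\noindent\textbf{PROBLEM}: Either reject $\Gamma$, which is allowed only if $\Gamma$ is classically inconsistent, or commit to a $k$-coherent function $B_\Gamma$, on the language of $\Gamma$, which accepts $\Gamma$ and has width at most $\eta$.
\medskip

The problem is \emph{tractable} if the choice can be made in time polynomial in the length of $\Gamma$, and the rational number $B_\Gamma(\f)$ can be computed in time polynomial in the lengths of $\Gamma$ and $\f$. The polynomials may depend on $k,\eta,r$ in any way. The agent need not detect inconsistency. It must only be $k$-coherent on the evidence which it does not reject. Without a time bound it could always attain width $0$, by using a model of $\Gamma$.

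\begin{theorem}\label{thm:main}
Let $r\ge3$.
\begin{enumerate}[(a)]
\item For every $k\geq 1$, $\APP(k,\eta,r)$ is tractable if $\eta\ge1-\dfrac2{k+1}$.
\item There is an absolute constant $c$ such that, for all sufficiently large $k$, if $\APP(k,\eta,r)$ is tractable for some $\eta<1-\dfrac{2}{k-c\log k}$, then $\mathsf P=\mathsf{NP}$.
\end{enumerate}
\end{theorem}

We use the PCP theorem \cite{AS,ALMSS} in the following form. There are a constant $s\in(0,1)$ and a polynomial-time map taking a sentence $\psi$ to a nonempty set $G(\psi)$ of clauses with at most three literals each. If $\psi$ is satisfiable, so is $G(\psi)$. Otherwise each valuation satisfies at most a fraction $s$ of $G(\psi)$. We keep $s$ and $G$ fixed from now on.

For widths close to $1$, the error term in Theorem \ref{thm:recover} is too large. The next lemma replaces expansion by large girth.

\begin{lemma}\label{lem:forest}
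Let $d\ge3$ and $\delta\in(0,1)$. Let $Z$ be a random variable with finitely many values, and let each value $z$ determine a set $D_z$ of valuations of $\lang$. Suppose that $\Pr(v\in D_Z)\le1/(2d)$ for every $v$. Then there is a random list $\Theta$ of at most $d$ normal sentences, jointly distributed with $Z$, such that:
\begin{enumerate}[(i)]
\item every valuation in $D_Z$ satisfies at most one entry of $\Theta$;
\item every $B\colon\SL\to[0,1]$ has
$\ \E\sum_{\theta\in\Theta}B(\theta)\ge(1-\delta)\,\dfrac d2\,(1-w(B))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $g\ge3$ with $2^{n-g}\le\delta$, and a finite $d$-regular graph of girth at least $g$, which exists by \cite{ES}. Label its vertices $u\in V$ by independent copies $Z_u$ of $Z$, and let $V_v=\{u:v\in D_{Z_u}\}$. Delete each edge which, for some $v$, lies on a cycle contained in $V_v$.

Such an edge begins a path of $g$ distinct vertices contained in $V_v$. At most $d^g$ paths of $g$ vertices begin with a given edge. So the edge is deleted with probability at most $2^nd^g(2d)^{-g}\le\delta$.

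In the remaining graph each $V_v$ induces a forest. Define $O_v$ by orienting this forest away from a root in each component, orienting all edges with exactly one endpoint in $V_v$ away from $V_v$, and orienting the rest arbitrarily. Every vertex of $V_v$ then has in-degree at most $1$.

Choose $u\in V$ uniformly. Let $Z=Z_u$, and let $\Theta$ list the sentences $\theta_{e,u}$ for the remaining edges $e$ at $u$. Then $Z$ has the prescribed law, and (i) follows from \eqref{eq:indeg}. The expected number of remaining edges is at least $(1-\delta)d|V|/2$, and $1-w(B)\geq0$, so (ii) follows from \eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Test every subset of $\Gamma$ with at most $k^2$ members for consistency. Each involves at most $rk^2$ variables. Reject if one is inconsistent. Otherwise store a model of each, and let $W$ be the set of stored valuations.

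Call $\f$ \emph{secure} if there is $A\subseteq\Gamma$ with $|A|\le k$ such that every model of $A$ in $W$ satisfies $\f$. This can be tested in polynomial time. Each $\gamma\in\Gamma$ is secure, with witness $\{\gamma\}$. Put
\[
B_\Gamma(\f)=\begin{cases}
1&\text{if }\f\in\Gamma,\\
2/(k+1)&\text{if $\f$ is secure and }\f\notin\Gamma,\\
1/(k+1)&\text{if neither $\f$ nor $\neg\f$ is secure},\\
0&\text{otherwise.}
\end{cases}
\]
Since $\neg\neg\f$ is secure exactly when $\f$ is, we always have $B_\Gamma(\f)+B_\Gamma(\neg\f)\ge2/(k+1)$. This is the required bound on the width.

Take a list of at most $k$ sentences, and let $A_0$ be the set of its members which belong to $\Gamma$. The witnesses of its secure members contain at most $k^2$ sentences altogether. So some $v_0\in W$ satisfies all the secure members, and in particular $A_0$. For each member $\theta$ falling under the third case, $\neg\theta$ is not secure, so some $v_\theta\in W$ satisfies $A_0$ and $\theta$. Give each $v_\theta$ weight $1/(k+1)$, and give the rest to $v_0$. If the list has a secure member, there are at most $k-1$ such $\theta$, and $v_0$ receives at least $2/(k+1)$. The resulting probability function gives $1$ to each member of $A_0$ and dominates $B_\Gamma$ on the list. Consistent leaves are open, so $B_\Gamma$ is $k$-coherent.

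(b) Let $t$ be the least integer with $s^t\le1/(2k)$, and let $d=k-4t$. Thus $d=k-O(\log k)$, and $d\geq3$ for large $k$. Suppose that $\psi$ is unsatisfiable and that a $k$-coherent $B$ accepts $G(\psi)$. We show that $w(B)\ge1-2/d$.

Let $Z$ consist of $t$ clauses drawn independently and uniformly from $G(\psi)$, and let $D_Z$ be the set of their common models. Then $\Pr(v\in D_Z)\le s^t\le1/(2d)$, so Lemma \ref{lem:forest} provides $\Theta$. For each outcome, the clauses of $Z$, their variables and $\Theta$ form a list of length at most $t+3t+d=k$. By Lemma \ref{lem:transfer}, some $P$ dominates $B$ on it. As $B$ accepts the clauses, $P$ is concentrated on $D_Z$. Hence, by (i),
\[
\sum_{\theta\in\Theta}B(\theta)\le\sum_{\theta\in\Theta}P(\theta)\le1.
\]
By (ii), $(1-\delta)\frac d2(1-w(B))\le1$. Letting $\delta\to0$ gives $w(B)\ge1-2/d$.

An algorithm for $\APP(k,\eta,r)$ with $\eta<1-2/d$ must therefore reject $G(\psi)$ when $\psi$ is unsatisfiable. It may not do so when $\psi$ is satisfiable. So it decides satisfiability.
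\end{proof}

\begin{remark}
The proof of (b) never computes a value of $B_\Gamma$. It is already $\mathsf{NP}$-hard to distinguish consistent evidence from evidence which no $k$-coherent function of width at most $\eta$ accepts. There is no conflict with the tractability theorems of \cite{BH}, which impose no bound on the width.
\end{remark}

One might object that an agent should be judged only on consistent evidence. Let $\APP^+(k,\eta,r)$ be the problem with this promise: $B_\Gamma(\f)$ must be computed in polynomial time when $\Gamma$ is consistent, and nothing is required otherwise. For the second part of the next theorem we need a cryptographic assumption.

\begin{itemize}
\item[(C)] There is a polynomial-time function $\Com(a;\omega)$ of a bit $a$ and a string $\omega\in\{0,1\}^n$ with two properties. First, $\Com(0;\omega)\neq\Com(1;\omega')$ for all $\omega,\omega'\in\{0,1\}^n$. Second, for some $\kappa>0$, circuits of size $2^{n^\kappa}$ distinguish $\Com(0;\omega)$ from $\Com(1;\omega)$, for uniform $\omega$, with advantage $o(1)$.
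\end{itemize}
That is, there are perfectly binding commitments with subexponential security. They are obtained from subexponentially secure injective one-way functions by the theorem of Goldreich and Levin \cite{GL}.

\begin{theorem}\label{thm:consistent}
\leavevmode
\begin{enumerate}[(a)]
\item If $\mathsf P\ne\mathsf{NP}$, then for every $\eta\in[0,1/2)$ there are $k$ and $r$ such that $\APP^+(k,\eta,r)$ is not tractable.
\item Assume \textup{(C)} and let $r\ge4$. If $\APP^+(k,\eta,r)$ is tractable, then $\eta\ge1-(4+o(1))/\sqrt k$, where $o(1)$ refers to $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Put $\xi=(1-2\eta)/4$. Choose $M=2^\ell\ge1/\xi$, then $t$ with $Ms^t\le\xi$, and then $k'\ge3Mt+5$ with $3/\sqrt{k'-3Mt-1}\le\xi$. Let $r=\ell+3$ and $k=k'(4Mt+1)+\ell+1$. Suppose that $\APP^+(k,\eta,r)$ is tractable.

Let $\psi_1,\dots,\psi_M$ be sentences, at least one of them satisfiable. We show how to discard one in polynomial time so that a satisfiable one remains. Let $\beta_1,\dots,\beta_M$ be the maximal consistent conjunctions of literals on $\ell$ new variables. The set
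\[
\Gamma=\{\neg\beta_i\vee\gamma: i\le M,\ \gamma\in G(\psi_i)\}
\]
is consistent. Write $B=B_\Gamma$. By Lemma \ref{lem:transfer}, $\sum_iB(\beta_i)\le1$. Find $j$ with $B(\beta_j)\le1/M$, and discard $\psi_j$. Note that $B(\neg\beta_j)\ge1-\eta-\xi$.

Suppose that all the other $\psi_i$ are unsatisfiable. For each $i\ne j$ draw $t$ independent uniform clauses $\gamma_{i,1},\dots,\gamma_{i,t}$ from $G(\psi_i)$, and form
\[
\f=\bigvee_{i\ne j}(\gamma_{i,1}\wedge\dots\wedge\gamma_{i,t}).
\]
Each valuation satisfies $\f$ with probability at most $Ms^t\le\xi$. Define $B'$ by raising the value of every such $\f$ to $\max(B(\f),B(\neg\beta_j))$, leaving the other values unchanged. Clearly $w(B')\le\eta$.

Moreover $B'$ is $k'$-coherent. Given a list of at most $k'$ sentences, append $\neg\beta_j$ and the $\ell$ new variables. For each member $\f$ of the above form, append also its variables and the corresponding sentences $\neg\beta_i\vee\gamma_{i,h}$ of $\Gamma$. The new list has at most $k$ members. Take the mass given by the $k$-coherence of $B$. Each leaf of positive mass affirms the appended members of $\Gamma$. By (D), it evaluates these, $\neg\beta_j$ and $\f$ classically. So it affirms $\f$ whenever it affirms $\neg\beta_j$. The marginal of this mass on the original list is as required for $B'$.

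Apply Theorem \ref{thm:recover} to $B'$ and sentences with at most $3Mt$ variables, and average over $\f$. This gives $1-\eta-\xi\le B(\neg\beta_j)\le\xi+\eta+\xi$, contrary to the choice of $\xi$.

Satisfiability can now be decided by a standard pruning argument \cite{Ogihara}. Start with the list containing $\psi$. For each variable $p$ of $\psi$ in turn, replace every member $\chi$ by $\chi\wedge p$ and $\chi\wedge\neg p$. While the list has at least $M$ members, apply the procedure to $M$ of them. If none of these is satisfiable, it does not matter which one is discarded, so we run the procedure with a clock and discard any one if it fails. At the end there are fewer than $M$ candidate valuations, and $\psi$ is satisfiable if and only if one of them is a model.
\end{proof}

For (b) we hide secrets at several levels of difficulty, a device known as complexity leveraging \cite{CGGM}. On the sentences used at level $h$, the agent may have time to find the first $h$ secrets, but no others. Its prices then force some mass onto the event that the $h$th secret is the last one guessed correctly. These events are disjoint.

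\begin{proof}[Proof of (b)]
For $d\ge3$ let $t=t(d)$ be least with $s^t+d2^{-t}\le1/(2d)$, so that $t=O(\log d)$. Take the largest $d$ with $d^2+4dt^2+dt\le k$. Then $d=(1-o(1))\sqrt k$, and it suffices to show that $1-\eta\le4/d$.

\emph{The evidence.} For $h=1,\dots,d$ let $n_h=n^{q^h}$, where $q$ is an integer fixed below and $n\to\infty$. Draw independent uniform secrets $x_h\in\{0,1\}^t$. Commit to each bit $x_{h,i}$ using a fresh random string of length $n_h$. For $a\in\{0,1\}$, the Cook--Levin reduction gives a sentence which is satisfiable if and only if this commitment is a commitment to $a$. Let $G_{h,i,a}$ be its image under $G$, written on its own set of variables. With new variables $b_{h,i}$, let $\Gamma$ consist of the \emph{guarded clauses}
\[
b_{h,i}\vee\gamma\quad(\gamma\in G_{h,i,0}),\qquad\neg b_{h,i}\vee\gamma\quad(\gamma\in G_{h,i,1}).
\]
Then $\Gamma$ is computable from the commitments in polynomial time. It has a model in which $b_h=(b_{h,1},\dots,b_{h,t})$ takes the value $x_h$ for each $h$.

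\emph{The bets.} Fix $h$, and condition on the secrets and commitments of levels at most $h$. Let $\lang_h$ consist of all the variables $b_{j,i}$ and the variables of the sets $G_{h,i,a}$ of level $h$. Form a random list $A_h$ by drawing, for each $i\le t$, a further $t$ independent uniform guarded clauses from those belonging to $G_{h,i,1-x_{h,i}}$. Independently draw uniform $y=(y_j)_{j>h}$ with $y_j\in\{0,1\}^t$. For $Z=(A_h,y)$, let $D_Z$ be the set of valuations $v$ of $\lang_h$ such that
\[
\bigl(v(b_h)\ne x_h\text{ and $v$ satisfies }A_h\bigr)\quad\text{or}\quad v(b_j)=y_j\text{ for some }j>h.
\]
By the first property in (C), each $G_{h,i,1-x_{h,i}}$ comes from an unsatisfiable sentence. So $\Pr(v\in D_Z)\le s^t+d2^{-t}\le1/(2d)$. Lemma \ref{lem:forest}, applied in $\lang_h$, gives a joint law for $(A_h,y,\Theta_h)$. We draw $(A_h,\Theta_h)$ from this law conditioned on $y=(x_j)_{j>h}$. The higher secrets are uniform, so on averaging over them $\Theta_h$ has exactly the law given by the lemma.

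\emph{An upper bound on their price.} For each outcome, list all the $b_{h,i}$, all the $A_h$ and their variables, and all the $\Theta_h$. This takes at most $dt+4dt^2+d^2\le k$ places. Take the mass given by the $k$-coherence of $B_\Gamma$, and a leaf of positive mass. This leaf affirms all members of every $A_h$. By Lemma \ref{lem:transfer} in $\lang_h$, its choices on all the variables $b_{j,i}$, on $A_h$ and its variables, and on $\Theta_h$ have a model $v_h$. All the $v_h$ agree on the variables $b_{j,i}$.

If $v_h$ lies outside the set $D_Z$ of level $h$, then $v_h(b_h)=x_h$ and $v_h(b_j)\ne x_j$ for all $j>h$. This can happen for at most one $h$. For every other $h$, the leaf affirms at most one entry of $\Theta_h$. So it affirms fewer than $2d$ entries in all, and
\begin{equation}\label{eq:levels}
\sum_{h=1}^d\sum_{\theta\in\Theta_h}B_\Gamma(\theta)\le2d.
\end{equation}

\emph{A lower bound on their price.} Fix $h$. Let $\Gamma'$ be built like $\Gamma$, with the commitments of levels above $h$ replaced by fresh commitments to $0$. Then $\Gamma'$ is consistent. Given the levels up to $h$, it is independent of $\Theta_h$. By Lemma \ref{lem:forest}(ii),
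\[
\E\sum_{\theta\in\Theta_h}B_{\Gamma'}(\theta)\ge(1-\delta)\frac d2(1-\eta).
\]
For $h=d$ we have $\Gamma'=\Gamma$. For $h<d$, fix all the secrets, the commitments up to level $h$, and $\Theta_h$. The size of $\lang_h$ is polynomial in $n_h$. By the length bound in Proposition \ref{prop:nf}, the sum is computed from the higher commitments by a circuit of size at most $2^{n_h^K}n_d^K$, where $K$ does not depend on $q$. Choose $q>K/\kappa$. For large $n$ this size is far below $2^{n_{h+1}^\kappa}$.

The sum lies in $[0,d]$, so comparing it with a suitable threshold turns any constant difference of expectations into a constant distinguishing advantage. Replace the at most $dt$ higher commitments one at a time. By the second property in (C), the expectation changes by $o(1)$ on passing from $\Gamma'$ to $\Gamma$.

Summing over $h$ and using \eqref{eq:levels}, we get $(1-\delta)\frac{d^2}2(1-\eta)\le2d+o(1)$. Let $n\to\infty$ and then $\delta\to0$.
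\end{proof}

A different response is to keep sharp degrees of belief and tolerate small errors. Following \cite{SSK}, one can bound the sure loss per unit stake. Call $C\colon\SL\to[0,1]$ a \emph{credence} if $C(\neg\f)=1-C(\f)$ for all $\f$. Say that $C$ has \emph{rate of incoherence at most $\varepsilon$ at depth $k$} if $\max(C-\varepsilon,0)$ is $k$-coherent. Equivalently, no bets on $k$ sentences with total stake $1$ lose more than $\varepsilon$ at every open leaf. Let $\mathrm{CRED}(k,\varepsilon,r)$ be the variant of $\APP$ in which the agent must either correctly reject $\Gamma$ or commit to such a credence accepting $\Gamma$.

Alternatively, following \cite{Hacking}, one can restrict the axioms to easy inferences, and allow an error in each:
\begin{itemize}
\item[(A1)] $C(\theta\vee\neg\theta)\ge1-\varepsilon$;
\item[(A2)] if $\theta,\f\vdash_0\bot$, then $|C(\theta\vee\f)-C(\theta)-C(\f)|\le\varepsilon$.
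\end{itemize}
These are approximate forms of instances of the axioms (PL1) and (PL2) of \cite{BH} whose premises are provable at depth $1$.

\begin{theorem}\label{thm:point}
\leavevmode
\begin{enumerate}[(a)]
\item $\mathrm{CRED}(k,1/3,r)$ is tractable for all $k,r$. If $\mathsf P\neq\mathsf{NP}$, then for each $\varepsilon<1/3$ there are $k,r$ such that $\mathrm{CRED}(k,\varepsilon,r)$ is not tractable.
\item There is an absolute constant $\varepsilon>0$ for which it is $\mathsf{NP}$-hard to distinguish the following cases, given a set $\Gamma$ of clauses with at most three literals: $\Gamma$ is consistent; no $C\colon\SL\to[0,1]$ satisfies \textup{(A1)}, \textup{(A2)} and $C\ge1-\varepsilon$ on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Reject if some subset of $\Gamma$ with at most $k+1$ members is inconsistent. Otherwise fix any valuation $v_0$. Ignoring initial double negations, put $C(\f)=1$ if $\f\in\Gamma$, put $C(\f)=0$ if $\neg\f\in\Gamma$, and put $C(\f)=(1+v_0(\f))/3$ in the remaining cases. This is a credence. The members of value $1$ in a list of length at most $k$ have a common model $v_1$. Then $\frac13v_0+\frac23v_1$ dominates $C-\frac13$ on the list, as required.

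Conversely, let $\psi$ be unsatisfiable, and let $\Gamma$ consist of all conjunctions of $t$ clauses of $G(\psi)$, with repetitions allowed. If $C$ accepts $\Gamma$ and has rate at most $\varepsilon$ at depth $k$, then $\max(C-\varepsilon,0)$ is $k$-coherent and has width at most $2\varepsilon$. Apply Theorem \ref{thm:recover} with $r=3t$, and average over $\Gamma$:
\[
1-\varepsilon\le s^t+2\varepsilon+3/\sqrt{k-3t-1}.
\]
For $\varepsilon<1/3$ this fails once $t$ and then $k$ are large. So the algorithm rejects $\Gamma$ exactly when $\psi$ is unsatisfiable.

(b) Suppose that $C$ satisfies (A1) and (A2). Then:
\begin{enumerate}[(1)]
\item $1-2\varepsilon\le C(\theta)+C(\neg\theta)\le1+\varepsilon$.
\item If $\theta,\neg\f\vdash_0\bot$, then $C(\theta)\le C(\f)+3\varepsilon$. Indeed $C(\theta)+C(\neg\f)\le1+\varepsilon$ by (A2), and (1) applies.
\item $|C(\alpha)-C(\alpha\wedge\theta)-C(\alpha\wedge\neg\theta)|\le4\varepsilon$. Indeed (2) applies in both directions to $\alpha$ and $(\alpha\wedge\theta)\vee(\alpha\wedge\neg\theta)$, and (A2) to the two disjuncts.
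\item If $\alpha\vdash_0\bot$, then $C(\alpha)\le4\varepsilon$. Indeed $2C(\alpha)-\varepsilon\le C(\alpha\vee\alpha)\le C(\alpha)+3\varepsilon$.
\end{enumerate}
Write the leaves of a list $\theta_1,\dots,\theta_k$ as left-nested conjunctions $\alpha$. By (1) and (3), the numbers $C(\alpha)$ sum to at most $1+O_k(\varepsilon)$. Fix $j$, and let $\alpha'$ be the left-nested conjunction of $\theta_j$ followed by the choices of $\alpha$. By (3), $C(\theta_j)\le\sum_\alpha C(\alpha')+O_k(\varepsilon)$. By (2), $C(\alpha')\le C(\alpha)+3\varepsilon$. By (4), $C(\alpha')\le4\varepsilon$ unless $\alpha$ is open and affirms $\theta_j$. Hence
\[
C(\theta_j)\le\sum_{\alpha\text{ open, affirming }\theta_j}C(\alpha)+O_k(\varepsilon).
\]
Scale down, or increase, the weights $C(\alpha)$ of the open leaves so that they sum to $1$. This shows that $B=\max(C-c_k\varepsilon,0)$ is $k$-coherent, for a constant $c_k$ depending only on $k$. By (1), $w(B)\le(2c_k+2)\varepsilon$.

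If $\psi$ is unsatisfiable and $C\ge1-\varepsilon$ on $G(\psi)$, then Theorem \ref{thm:recover} with $r=3$, averaged over $G(\psi)$, gives
\[
1\le s+(3c_k+3)\varepsilon+3/\sqrt{k-4}.
\]
Choose $k$ and then $\varepsilon$ so that this fails. Then $G$ is the required reduction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Unless $\mathsf P=\mathsf{NP}$, an agent which accepts its evidence cannot, for large $k$, meet all of the following demands:
\begin{itemize}
\item[i)] its reasoning takes polynomial time;
\item[ii)] it avoids the sure losses which are visible at depth $k$;
\item[iii)] its intervals of belief are narrower than $[0,1]$ by a fixed margin on all sentences.
\end{itemize}
The best available margin is asymptotically $2/k$. Giving up logical omniscience does not remove the conflict. By Example \ref{ex:omni}, a nearly additive agent can be badly wrong about a long sentence. By Theorem \ref{thm:recover}, its opinions on short sentences must still nearly fit one classical probability, and that is enough for hardness.

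This supports two choices made in \cite{BH}. Under i) and ii), large departures from additivity are forced. And convergence to probability can hold for each fixed language, but cannot be uniform in the language.

Our lower bounds rely on a guarantee which covers all sentences, and the normal sentences are exponentially long. We leave open the optimal width when the guarantee covers only sentences whose length is bounded by a fixed polynomial in the length of the evidence. We also do not know whether the rate $2/k$ persists when the evidence is promised to be consistent, or whether (C) can be replaced by $\mathsf P\ne\mathsf{NP}$ in Theorem \ref{thm:consistent}(b).

\end{document}
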